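# Partial Regression in Partly Linear Models with Predetermined Covariates

Claude

*Autonomous unpublished manuscript*

Consider the model $Y_i=\alpha B_i+m(\mathbf X_i)+\varepsilon_i$, $B_i=u(\mathbf X_i)+\eta_i$, where $m$ and $u$ have Hölder smoothness $s$ and $t$ on $[0,1]^d$. The covariates are independent or geometrically absolutely regular, with a common density bounded away from zero and infinity. The errors are martingale differences satisfying moment and nondegeneracy conditions, and they may influence later covariates in an unknown way. We show that the minimax exponent for estimating $\alpha$ is

$$\min\left\{\frac12,\ \frac{(s+t)\{d+\max(s,t)\}}{d(d+s+t)}\right\}.$$

When $s=t=p$, root-$n$ estimation is possible if $p>(\sqrt5-1)d/4$ and impossible if $p<(\sqrt5-1)d/4$. The impossibility holds even when the covariates are exactly independent and uniform, although $p>d/4$ suffices for a random sample. An explicit partial regression estimate attains the exponent.

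*AMS subject classifications:* primary 62G08; secondary 62G20, 62C20, 62M10.

*Key words and phrases:* partly linear models, partial regression, weak exogeneity, feedback, minimax exponent.

## 1. INTRODUCTION

Let $(\mathbf X_i,B_i,Y_i)$, $1\le i\le n$, be observed in time order, with $\mathbf X_i\in[0,1]^d$ and $B_i,Y_i$ real. Let $\mathcal F_i$ be generated by $\mathbf X_i$ and the first $i-1$ observations. We study the model

$$E(Y_i\mid\mathcal F_i,B_i)=\alpha B_i+m(\mathbf X_i),\qquad E(B_i\mid\mathcal F_i)=u(\mathbf X_i).\tag{1.1}$$

The covariates in (1.1) are *predetermined*. An error cannot be predicted from the past, but it may affect future covariates. We ask how smooth $m$ and $u$ must be for $\alpha$ to be estimable at the root-$n$ rate, and what rate is possible otherwise.

For random samples, Robinson [15] and Speckman [17] estimated $\alpha$ by partial regression, in which residuals of $Y$ are regressed on residuals of $B$. Hamilton and Truong [9] used local linear residuals, so that the design density need not be differentiable. Their closing remark gives the requirement $p>d/2$ on the common smoothness $p$, and points to a similar restriction in the time series work of Truong and Stone [18].

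For random samples that requirement can be weakened. Series estimates are root-$n$ consistent when $s+t>d/2$, which for equal smoothness means $p>d/4$. See Donald and Newey [6], Cattaneo, Jansson and Newey [3], and Newey and Robins [13]. Robins *et al.* [14] give lower bounds with the same threshold for closely related functionals. The upper bounds use the fact that the errors are centered given *all* the covariates, which (1.1) does not imply.

Several results cover dependent data. Fan and Li [7] obtain root-$n$ consistency under joint mixing of covariates and responses. Lin, Khamaru and Wainwright [10] allow adaptive sampling when the conditional mean of $B_i$ is known or suitably estimated. Lin *et al.* [11] study linear models in which some regressors are adaptive and the others are independent of the whole past. Chamberlain [4] shows that feedback can destroy identification in short panels.

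The closest work is that of Mikusheva and Sølvsten [12]. They find that least squares with many predetermined regressors has a first-order bias, which increases with the autocorrelation of the regressors. They remove this bias when the feedback is linear and lasts finitely many periods.

One might therefore expect feedback to be harmless when the covariates themselves are independent. We prove that it is not, for any method of estimation. Suppose that the covariate sequence is well behaved and that the form of the feedback is unknown. Then the threshold is neither $d/2$ nor $d/4$, but

$$p=\frac{\sqrt5-1}{4}\,d\approx0.309\,d.$$

We also find the minimax exponent for every pair $(s,t)$. Factors of order $n^{o(1)}$ at and below the threshold are not determined.

The exponent balances two biases. Partial regression on $k$ cells has smoothing bias $k^{-(s+t)/d}$. In addition, the errors in a cell may be correlated with the quadrature error produced by the later covariates in that cell. Our estimate reduces this quadrature error to the order found by Bakhvalov [2] for randomized integration. Up to logarithms, the resulting bias is $kn^{-1-\max(s,t)/d}$. The lower bound shows that this balance cannot be improved.

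The estimate is defined in Section 2, the theorems are stated in Section 3, and Section 4 contains the proofs.

## 2. METHOD

A prime denotes transposition. We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, and $\|\cdot\|_{\rm op}$ for the operator norm. Put

$$L=\lceil\log^2n\rceil,\qquad n_0=\lfloor n/\log^3n\rfloor,\qquad\gamma=n_0^{-1}\log^2n.$$

We use an early, a middle and a late set of times:

$$I_1=\{L,2L,\dots,n_0L\},\qquad I_2=\{i:(n_0+1)L\le i\le n-n_0L\},$$
$$I_3=\{n-(n_0-1)L,\dots,n-L,n\}.$$

All but $O(n/\log n)$ of the times lie in $I_2$.

Fix an integer $q\ge\max(s,t)-1$. If $k$ is a power of $2^d$, divide the cube into $k$ congruent cubes, called cells. On each cell take a Lebesgue-orthonormal basis of the polynomials of degree at most $q$, extended by zero. Collect these functions in a vector $\boldsymbol\phi^{(k)}(\mathbf x)$. By scaling, $\|\boldsymbol\phi^{(k)}(\mathbf x)\|^2\le c_0k$ with $c_0=c_0(d,q)$.

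Given $0<\kappa<1$, choose three powers of $2^d$:

$$k_0\asymp e^{\sqrt{\log n}},\qquad k_1\asymp n^\kappa,\qquad k_2=\text{the largest with }c_0k_2\gamma\le1.$$

Then $k_2\asymp n/\log^5n$, and the three partitions are nested. Write $\boldsymbol\phi_1=\boldsymbol\phi^{(k_1)}$ and $\boldsymbol\phi_2=\boldsymbol\phi^{(k_2)}$.

For times $i_1<\dots<i_{n_0}$ and a basis $\boldsymbol\phi$, define weight vectors by

$$\mathbf A_1=\mathbf I,\qquad\mathbf w_{i_j}=\gamma\mathbf A_j\boldsymbol\phi(\mathbf X_{i_j}),\qquad\mathbf A_{j+1}=\mathbf A_j-\mathbf w_{i_j}\boldsymbol\phi'(\mathbf X_{i_j}).\tag{2.1}$$

This is a constant-step version of the decorrelating recursion of Deshpande *et al.* [5]. Unlike a least squares weight, $\mathbf w_i$ is $\mathcal F_i$-measurable. Apply (2.1) to $I_1$ with $\boldsymbol\phi_1$, and to $I_3$ with $\boldsymbol\phi_2$. For a sequence $V=(V_i)$ and a function $v$, set

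$$(SV)(\mathbf x)=\boldsymbol\phi_2'(\mathbf x)\sum_{i\in I_3}\mathbf w_iV_i,\qquad(Tv)(\mathbf x)=\boldsymbol\phi_1'(\mathbf x)\sum_{i\in I_1}\mathbf w_iv(\mathbf X_i).$$

Thus $S$ fits the late responses on very small cells, and $T$ smooths that fit using only the early covariates. We write $Sv$ when $V_i=v(\mathbf X_i)$.

Let $\bar V(\mathbf x)$ be the average of those $V_i$, $i\in I_1$, for which $\mathbf X_i$ and $\mathbf x$ lie in the same cell of the $k_0$-partition. An empty average is zero. For $i\in I_2$, define the forward and backward residuals

$$\tilde V_i=V_i-(TSV)(\mathbf X_i),\qquad V_i^\circ=V_i-\bar V(\mathbf X_i).$$

With $D_n=\sum_{I_2}\tilde B_iB_i^\circ$, our estimate is

$$\hat\alpha=D_n^{-1}\sum_{I_2}\tilde B_iY_i^\circ\quad\text{if }t\ge s,\qquad\hat\alpha=D_n^{-1}\sum_{I_2}\tilde Y_iB_i^\circ\quad\text{if }s>t.$$

Its standard error is

$$\mathrm{SE}=|D_n|^{-1}\Big\{\sum_{I_2}(B_i^\circ)^2(Y_i^\circ-\hat\alpha B_i^\circ)^2\Big\}^{1/2}.$$

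Pairing forward residuals with quantities built from the past is familiar in panel data (Arellano and Bover [1]). Fitting the two regressions on different subsamples follows [13]. The exponent comes from the composition $TS$.

## 3. RESULTS

Fix $s,t>0$, $M\ge8$ and $0<\delta\le1$. For $a>0$, let $\mathcal H(a)$ consist of the functions on $[0,1]^d$ with the following two properties. Their derivatives of orders $0,\dots,\lceil a\rceil-1$ are bounded by $M$. Those of order $\lceil a\rceil-1$ are Hölder continuous with exponent $a-\lceil a\rceil+1$ and constant $M$.

*Condition 1.* Model (1.1) holds with $m\in\mathcal H(s)$ and $u\in\mathcal H(t)$.

The next condition concerns the covariates alone. Let $\beta(j)$ be the maximum over $i$ of the total variation distance between the joint law of $(\mathbf X_l)_{l\le i}$ and $(\mathbf X_l)_{l\ge i+j}$ and the product of their two laws.

*Condition 2.* The $\mathbf X_i$ have a common density $f$ with $M^{-1}\le f\le M$ on $[0,1]^d$. Moreover, $\beta(j)\le Me^{-j/M}$.

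The density is unknown and need not be continuous. Put $\eta_i=B_i-u(\mathbf X_i)$ and $\varepsilon_i=Y_i-\alpha B_i-m(\mathbf X_i)$.

*Condition 3.* $E(|\eta_i|^{2+\delta}\mid\mathcal F_i)\le M$ and $E(|\varepsilon_i|^{2+\delta}\mid\mathcal F_i,B_i)\le M$.

The last condition identifies $\alpha$.

*Condition 4.* There is a non-random set of volume at least $1/2$ such that $E(\eta_i^2\mid\mathcal F_i)\ge M^{-1}$ whenever $\mathbf X_i$ belongs to it.

Let $\mathcal P_n$ be the class of laws satisfying Conditions 1–4. Symbols $O_p$ and $o_p$ refer to an arbitrary sequence $P_n\in\mathcal P_n$, so the bounds are uniform. Set

$$\rho=\frac{\min(s,t)}d,\qquad\tau=\frac{\max(s,t)}d,\qquad\kappa_0=\frac{1+\tau}{1+\rho+\tau},\qquad r_0=\kappa_0(\rho+\tau).$$

A direct calculation shows that

$$r_0>\tfrac12\iff(s+t)\{d+2\max(s,t)\}>d^2.\tag{3.1}$$

THEOREM 1. *Under Conditions 1–4,*

$$\hat\alpha-\alpha=O_p\big(n^{-1/2}+n^{-\kappa(\rho+\tau)}+n^{\kappa-1-\tau}(\log n)^{5\tau+5/2}\big).$$

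*In particular, the choice $\kappa=\kappa_0$ gives the rate $n^{-1/2}+n^{-r_0}(\log n)^{5\tau+5/2}$.*

Above the threshold, the estimate has the same first-order behavior as if the exact residuals were available.

THEOREM 2. *Suppose that Conditions 1–4 hold and $r_0>1/2$. Let*

$$\frac1{2(\rho+\tau)}<\kappa<\min\Big(1,\frac12+\tau\Big),\tag{3.2}$$

*as is the case for $\kappa=\kappa_0$. Then*

$$\sqrt n(\hat\alpha-\alpha)=\frac{n^{-1/2}\sum_{i=1}^n\eta_i\varepsilon_i}{n^{-1}\sum_{i=1}^n\eta_i^2}+o_p(1).\tag{3.3}$$

*If also $n^{-1}\sum_iE(\eta_i^2\varepsilon_i^2\mid\mathcal F_i)$ converges in probability to a positive constant, then $(\hat\alpha-\alpha)/\mathrm{SE}$ is asymptotically standard normal.*

For the lower bounds, let $\mathcal P_n^*$ consist of the laws in $\mathcal P_n$ with two further properties:

- $\mathbf X_1,\dots,\mathbf X_n$ are independent and uniform on the cube.
- The density of $\mathbf X_i$ given the first $i-1$ observations differs from one by at most $1/\log n$.

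In this class the feedback is weak, and it leaves no trace in the distribution of the covariates.

THEOREM 3. *For every $r>\min(1/2,r_0)$,*

$$\liminf_n\ \inf_{\check\alpha}\ \sup_{P\in\mathcal P_n^*}P(|\check\alpha-\alpha|>n^{-r})\ge\tfrac12,\tag{3.4}$$

*where the infimum is over all estimates.*

Theorems 1 and 3 identify $\min(1/2,r_0)$ as the minimax exponent over both $\mathcal P_n$ and $\mathcal P_n^*$. In the proof of Theorem 3, the conditional variance of $B_i$ vanishes on part of the cube, as Condition 4 permits. The threshold does not depend on this feature.

THEOREM 4. *Suppose that $r_0<1/2$. Then (3.4) holds for some $r<1/2$, even if the supremum is restricted to laws under which $B_i,Y_i\in\{-1,1\}$ and both $E(\eta_i^2\mid\mathcal F_i)$ and $E(\varepsilon_i^2\mid\mathcal F_i,B_i)$ are at least $3/4$.*

*Further Remarks.* 1. When $s=t=p$, (3.1) becomes $p>(\sqrt5-1)d/4$. In this range $p$ need not be known. Take $\kappa=(1+\sqrt5)/4$ and $q=\lfloor(\sqrt5-1)d/4\rfloor$. Then (3.2) holds with $\min(p,q+1)$ in place of $p$, and Theorem 2 applies after enlarging $M$.

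2. Suppose that $m$ and $u$ have bounded second derivatives, as in [9]. Piecewise linear fits give (3.3) for $d\le6$. For $d\ge7$ no estimate is uniformly root-$n$ consistent. When $d=7$ the exponent is $36/77$, whereas it is $1/2$ for random samples.

3. The laws in the lower bounds depend on $n$. Their feedback has long memory and depends on the unknown regression functions. We claim no lower bound for models in which the feedback rule is known, or in which covariates and responses are jointly mixing. We also do not decide whether the root-$n$ rate is attainable when $r_0=1/2$.

## 4. PROOFS

Lemmas 1–4 give the upper bounds, and Lemma 5 gives the lower bounds. The letters $c$ and $C$ denote positive constants not depending on $n$ or on the law, and $n$ is assumed large.

We use two martingale facts. First, by stopping and Chebyshev's inequality, a martingale is $o_p(a_n)$ if the sum of its conditional variances is $o_p(a_n^2)$. Second, martingale differences $\Delta_j$ satisfy Rosenthal's inequality [8, Theorem 2.12]: for $\nu\ge2$,

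$$\Big\|\sum\Delta_j\Big\|_\nu\le C_\nu\Big\{\Big\|\sum E(\Delta_j^2\mid\text{past})\Big\|_{\nu/2}^{1/2}+\Big(\sum\|\Delta_j\|_\nu^\nu\Big)^{1/\nu}\Big\}.\tag{4.1}$$

Here $\|\cdot\|_\nu$ is the $L^\nu$ norm.

Call a set of times *sparse* if its elements are at least $L$ apart. Split $I_2$ into its $L$ residue classes modulo $L$. The union of any one class with $I_1\cup I_3$ is sparse. Let $E^*$ denote expectation for independent covariates with density $f$.

LEMMA 1. *Let $Q_1,\dots,Q_l$, $l\le n$, be nonnegative variables, each a function of the covariates at a sparse set of times. If $\sum E^*Q_j\le a_n$ with $a_n>0$, then $\sum Q_j=O_p(a_n)$.*

*Proof.* The law of the covariates on a sparse set is within $n\beta(L)$ of the product law. Hence, for $K>0$,

$$P\Big(\sum Q_j>Ka_n\Big)\le\sum_j\frac{E\min(Q_j,Ka_n)}{Ka_n}\le\frac1K+n^2\beta(L).$$

The last term tends to zero. ∎

The same comparison controls cell counts. Consider the counts from $I_1$ in the $k_0$- and $k_2$-partitions, and from each class of $I_2$ in the $k_1$-partition. All have means at least $c\log^2n$. By Chernoff's inequality, with probability tending to one they all lie between half and twice their means. Since Gram matrices are block diagonal, it follows that

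$$\Big\|\sum_{I_1}\boldsymbol\phi_2\boldsymbol\phi_2'(\mathbf X_i)\Big\|_{\rm op}=O_p(n_0),\qquad\Big\|\sum_{I_2}\boldsymbol\phi_1\boldsymbol\phi_1'(\mathbf X_i)\Big\|_{\rm op}=O_p(n).\tag{4.2}$$

For $l=1,2$, put

$$\mathbf G_l=\int\boldsymbol\phi_l\boldsymbol\phi_l'f,\qquad\boldsymbol\theta_l(v)=\mathbf G_l^{-1}\int\boldsymbol\phi_lvf,\qquad\Pi_lv=\boldsymbol\phi_l'\boldsymbol\theta_l(v).$$

The eigenvalues of $\mathbf G_l$ lie in $[M^{-1},M]$, and $\Pi_l$ is an orthogonal projection in $L^2(f)$. For a random function $v$ and a random vector $\mathbf z$, write

$$[v]=\sup_{\mathbf x}\{E^*v^2(\mathbf x)\}^{1/2},\qquad|\mathbf z|_*=\sup_{\|\mathbf b\|=1}\{E^*(\mathbf b'\mathbf z)^2\}^{1/2}.$$

The kernel of $\Pi_l$ is bounded by $Ck_l$ and vanishes unless its arguments lie in the same cell. Minkowski's inequality therefore gives $[\Pi_lv]\le C[v]$. Applying this to Taylor remainders, we get

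$$\sup|v-\Pi_lv|\le Ck_l^{-a/d},\qquad v\in\mathcal H(a),\ a\le q+1.\tag{4.3}$$

LEMMA 2. *Let $(I,l)$ be $(I_1,1)$ or $(I_3,2)$. For every value of the covariates,*

$$\sum_I\mathbf w_i\mathbf w_i'\le\gamma\mathbf I.\tag{4.4}$$

*If, under $E^*$, the random function $v$ is independent of $(\mathbf X_i)_{i\in I}$, then*

$$\Big|\sum_I\mathbf w_iv(\mathbf X_i)-\boldsymbol\theta_l(v)\Big|_*\le\sqrt\gamma\,[v-\Pi_lv]+Ce^{-c\log^2n}[v].\tag{4.5}$$

*Proof.* Since $\gamma\|\boldsymbol\phi_l\|^2\le1$, (2.1) gives

$$\mathbf A_j\mathbf A_j'-\mathbf A_{j+1}\mathbf A_{j+1}'=\gamma^{-1}\{2-\gamma\|\boldsymbol\phi_l(\mathbf X_{i_j})\|^2\}\mathbf w_{i_j}\mathbf w_{i_j}'\ge\gamma^{-1}\mathbf w_{i_j}\mathbf w_{i_j}'.$$

Summing over $j$ proves (4.4). Taking traces and expectations gives

$$E^*\|\mathbf A_{j+1}\|^2\le(1-\gamma/M)E^*\|\mathbf A_j\|^2.$$

Thus $\mathbf A=\mathbf A_{n_0+1}$ satisfies $E^*\|\mathbf A\|^2\le Cn\exp(-M^{-1}\log^2n)$.

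By (2.1), $\sum_I\mathbf w_i\boldsymbol\phi_l'(\mathbf X_i)=\mathbf I-\mathbf A$. The vector on the left of (4.5) therefore equals

$$\sum_I\mathbf w_i(v-\Pi_lv)(\mathbf X_i)-\mathbf A\boldsymbol\theta_l(v).$$

Under $E^*$ and given $v$, the sum is a martingale, because $\int\boldsymbol\phi_l(v-\Pi_lv)f=\mathbf 0$. By independence and (4.4), its second moment in any unit direction is at most $\gamma[v-\Pi_lv]^2$. For the remaining term, use independence and $E^*\|\boldsymbol\theta_l(v)\|^2\le M[v]^2$. ∎

The next lemma shows that the part of the smoothing error which depends on late covariates is governed by the finest partition.

LEMMA 3. *Let $v\in\mathcal H(a)$, $a\le q+1$. Then*

$$v-TSv=(v-\Pi_1v)+\boldsymbol\phi_1'\mathbf d_1+\boldsymbol\phi_1'\mathbf d_2.$$

*Here $\mathbf d_1$ is a function of the covariates in $I_1$, $\mathbf d_2$ is a function of those in $I_1\cup I_3$, and*

$$|\mathbf d_1|_*\le C\sqrt\gamma\,k_1^{-a/d},\qquad|\mathbf d_2|_*\le C\sqrt\gamma\,k_2^{-a/d}.$$

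*Proof.* Put $R=v-Sv$, and define the two vectors by $\boldsymbol\phi_1'\mathbf d_1=\Pi_1v-Tv$ and $\boldsymbol\phi_1'\mathbf d_2=TR$. The first bound follows from (4.3) and (4.5). Those inequalities also give

$$R=(v-\Pi_2v)+\boldsymbol\phi_2'\mathbf d_3,\qquad|\mathbf d_3|_*\le C\sqrt\gamma\,k_2^{-a/d}.$$

As $\gamma\|\boldsymbol\phi_2\|^2\le1$, we have $[R]\le Ck_2^{-a/d}$.

The partitions are nested, so $v-\Pi_2v$ is orthogonal to $\boldsymbol\phi_1$ in $L^2(f)$. Hence

$$\boldsymbol\theta_1(R)=\mathbf G_1^{-1}\Big(\int\boldsymbol\phi_1\boldsymbol\phi_2'f\Big)\mathbf d_3,\qquad|\boldsymbol\theta_1(R)|_*\le M^2|\mathbf d_3|_*.$$

Under $E^*$, $R$ is independent of the covariates in $I_1$. Thus (4.5) gives $|\mathbf d_2-\boldsymbol\theta_1(R)|_*\le C\sqrt\gamma\,[R]$, which proves the second bound. ∎

LEMMA 4. *Let $V_i=v(\mathbf X_i)+\eta_i^V$ and $Z_i=z(\mathbf X_i)+\eta_i^Z$, where each of $\eta^V,\eta^Z$ is one of the sequences $\eta,\varepsilon$. Let $v\in\mathcal H(a)$ and $z\in\mathcal H(b)$, with $a,b\le q+1$. Then*

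$$\sum_{I_2}\tilde V_iZ_i^\circ=\sum_{I_2}\eta_i^V\eta_i^Z+O_p\big(nk_1^{-(a+b)/d}+\sqrt{n\gamma}\,k_1k_2^{-a/d}\big)+o_p(\sqrt n).$$

*Proof.* Set $e=z-\bar Z$. For each cell of the $k_0$-partition, the sum of the $\eta_i^Z$ with $i\in I_1$ and $\mathbf X_i$ in that cell is a martingale. The second moments of these sums add up to at most $Mn_0$. The lower bound on cell counts now gives

$$\sup|e|=O_p\big(k_0^{-\min(b,1)/d}+k_0n_0^{-1/2}\big)=o_p(\log^{-4}n).\tag{4.6}$$

Put $g=v-TSv$. With all sums taken over $I_2$,

$$\begin{aligned}\sum\tilde V_iZ_i^\circ-\sum\eta_i^V\eta_i^Z={}&\sum\eta_i^Ve(\mathbf X_i)+\sum g(\mathbf X_i)\eta_i^Z\\&+\sum g(\mathbf X_i)e(\mathbf X_i)-\sum(TS\eta^V)(\mathbf X_i)Z_i^\circ.\end{aligned}$$

We treat the four terms in turn.

*First term.* The function $e$ is determined before $I_2$ begins. The term is therefore a martingale, and it is $o_p(\sqrt n)$ by (4.6).

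*Second term.* Write $g=g_1+\boldsymbol\phi_1'\mathbf d_2$, with $g_1=v-Tv$. The function $g_1$ is determined before $I_2$, and $[g_1]\le Ck_1^{-a/d}$. Lemma 1, applied to the residue classes, gives $\sum g_1^2(\mathbf X_i)=o_p(n)$. Hence the martingale $\sum g_1(\mathbf X_i)\eta_i^Z$ is $o_p(\sqrt n)$.

The vector $\mathbf d_2$ may be correlated with the errors, so for its contribution we use the Cauchy–Schwarz inequality. Lemmas 1 and 3 give $\|\mathbf d_2\|^2=O_p(k_1\gamma k_2^{-2a/d})$. Orthogonality of martingale differences gives

$$E\Big\|\sum\boldsymbol\phi_1(\mathbf X_i)\eta_i^Z\Big\|^2\le Cnk_1.\tag{4.7}$$

Thus $\mathbf d_2'\sum\boldsymbol\phi_1(\mathbf X_i)\eta_i^Z=O_p(\sqrt{n\gamma}\,k_1k_2^{-a/d})$.

*Third term.* Let $y$ be a non-random function bounded by $M$. Lemma 3 and the orthogonality of $v-\Pi_1v$ to $\Pi_1y$ give

$$[g]\le Ck_1^{-a/d},\qquad E^*\Big|\int gyf\Big|\le Ck_1^{-a/d}\{\sup|y-\Pi_1y|+\sqrt\gamma\}.$$

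Under $E^*$, the covariates in a residue class are independent of $g$. Since $\sqrt{nL}\le n\sqrt\gamma$, it follows that

$$\sum_{\text{classes}}E^*\Big|\sum_{i\in\text{class}}g(\mathbf X_i)y(\mathbf X_i)\Big|\le Cnk_1^{-a/d}\{\sup|y-\Pi_1y|+\sqrt\gamma\}.$$

Use this with $y=z$, and with the indicators of the $k_0$ cells, which satisfy $\Pi_1y=y$. Since $\sup|\bar Z|=O_p(1)$, Lemma 1 bounds the third term by

$$O_p\big(nk_1^{-(a+b)/d}+k_0k_1^{-a/d}n\sqrt\gamma\big).$$

The second summand is $o(\sqrt n)$ because $k_0=n^{o(1)}$.

*Fourth term.* Put

$$\mathbf b=\sum_{I_2}\boldsymbol\phi_1(\mathbf X_i)Z_i^\circ,\qquad\mathbf c=\sum_{I_1}(\mathbf b'\mathbf w_i)\boldsymbol\phi_2(\mathbf X_i).$$

The sum in question equals $\sum_{I_3}(\mathbf c'\mathbf w_i)\eta_i^V$. This is a martingale, since $\mathbf c$ is determined before $I_3$. By (4.4), its conditional variances add up to at most $M\gamma\|\mathbf c\|^2$. From (4.2), (4.4) and (4.7),

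$$\|\mathbf c\|^2=O_p(n_0\gamma)\|\mathbf b\|^2,\qquad\|\mathbf b\|^2=O_p(nk_1)+O_p(n^2)\sup e^2.$$

Now $n_0\gamma^2\asymp n^{-1}\log^7n$. By (4.6), the sum of the conditional variances is $o_p(n)$. The fourth term is therefore $o_p(\sqrt n)$. ∎

We now prepare the lower bounds. As in [14], the two regression functions share hidden random signs, which makes $B$ and $Y$ appear correlated. In a random sample, comparing nearby observations would expose the signs. Feedback will prevent this by keeping the predictive moments of the responses fixed, an idea related to posterior matching (Shayevitz and Feder [16]). The difficulty is to do so while the covariates stay independent for *each* value of the signs. We first solve the problem exactly with a signed density, and then restore positivity.

Choose a smooth $\psi\ge0$, supported in $(-1,1)^d$ and positive on $[-\frac12,\frac12]^d$, such that $\sum_{\mathbf j\in\mathbb Z^d}\psi^2(\mathbf x-\mathbf j)=1$. Let $J\ge3$ be an integer and let $0<\lambda\le1$. For a vector of signs $H=(\xi,(\zeta_{\mathbf j}))$, $\mathbf j\in\{0,\dots,J\}^d$, put

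$$F_H(\mathbf x)=\xi+\lambda\sum_{\mathbf j}\zeta_{\mathbf j}\psi(J\mathbf x-\mathbf j),\qquad\mathbf x\in[0,1)^d.$$

Densities below are relative to the uniform law on $[0,1)^d\times\{-1,1\}^2$ and its powers.

LEMMA 5. *Fix $\nu\ge4$. There are constants $c,C>0$, depending only on $\nu,d,\psi$, with the following property. Let $N>16$, and let $f_1,f_2$ be measurable functions bounded in absolute value by $a$. Suppose that*

$$NJ^{-d}\le c,\qquad\mu:=aN/\lambda\le c.$$

*Then for each $H$ there is a law for $(\mathbf U_i,B_i,Y_i)_{i\le N}$ such that:*

(a) *The $\mathbf U_i$ are independent and uniform. The density of $\mathbf U_i$ given the preceding triples differs from one by at most $4N^{-1/2}$.*

(b) *Given the preceding triples and $\mathbf U_i$, the signs $B_i$ and $Y_i$ are independent, with means $(f_1F_H)(\mathbf U_i)$ and $(f_2F_H)(\mathbf U_i)$.*

(c) *The average of these laws over $H$ is within $C\sqrt N\mu^{\nu/4}$, in total variation, of the law with density*

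$$\prod_{i=1}^N\{1+(1+\lambda^2)(f_1f_2)(\mathbf U_i)B_iY_i\}.\tag{4.8}$$

*Proof.* Norms and probabilities in this proof refer to the reference law, under which $H$ and all the $\mathbf U_i,B_i,Y_i$ are independent and uniform. Let $E_H$ average over $H$ alone, and let $E_y$ average over all the $B_i,Y_i$ alone. Write $F=F_H$. Then $E_HF=0$ and $E_HF^2=1+\lambda^2$.

*Step 1: a signed solution.* Let $\mathbf j(\mathbf x)$ be the lattice point nearest to $J\mathbf x$, with a fixed rule for ties. The function $\psi_*(\mathbf x)=\psi(J\mathbf x-\mathbf j(\mathbf x))$ is bounded away from zero. Let $\mathbf x^*$ be obtained by adding $1/2$, modulo one, to the first coordinate of $\mathbf x$. This map is a measure-preserving involution. Since $J\ge3$, the sign $\zeta_{\mathbf j(\mathbf x^*)}$ does not occur in $F(\mathbf x)$.

Starting from $\ell_0=1$, define

$$A_{i1}(\mathbf x)=\frac{E_H\{F(\mathbf x)\ell_{i-1}\}}{\lambda\psi_*(\mathbf x)},\qquad A_{i2}(\mathbf x)=\frac{E_H[\{F^2(\mathbf x)-1-\lambda^2\}\ell_{i-1}]}{2\lambda\psi_*(\mathbf x)},$$

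$$\Theta_i(\mathbf x)=\zeta_{\mathbf j(\mathbf x)}\{A_{i1}(\mathbf x)+\xi A_{i2}(\mathbf x)\},\qquad\Gamma_i(\mathbf x)=\Theta_i(\mathbf x^*)-\Theta_i(\mathbf x),$$

$$Q_i=\{1+(f_1F)(\mathbf U_i)B_i\}\{1+(f_2F)(\mathbf U_i)Y_i\},\qquad\ell_i=\{\ell_{i-1}+\Gamma_i(\mathbf U_i)\}Q_i.$$

For small $c$ we have $Q_i>0$. Also $\Gamma_i(\mathbf x^*)=-\Gamma_i(\mathbf x)$, so $\Gamma_i$ integrates to zero.

If $E_y\ell_{i-1}=1$, then $E_yA_{i1}=E_yA_{i2}=0$. Since $Q_i$ averages to one over $(B_i,Y_i)$, induction gives

$$E_y\Gamma_i(\mathbf x)=0,\qquad E_y\ell_i=1.\tag{4.9}$$

Fix $\mathbf x$ and write $\zeta=\zeta_{\mathbf j(\mathbf x)}$. At this point,

$$E_H(F\zeta)=\lambda\psi_*,\qquad E_H(F^2\xi\zeta)=2\lambda\psi_*,\qquad E_H(F\xi\zeta)=E_H(F^2\zeta)=0.$$

Moreover, $\Theta_i(\mathbf x^*)$ is $E_H$-orthogonal to every function of $F(\mathbf x)$. Consequently $E_H[F^l(\mathbf x)\{\ell_{i-1}+\Gamma_i(\mathbf x)\}]$ equals

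$$E_H\ell_{i-1},\qquad0,\qquad(1+\lambda^2)E_H\ell_{i-1}$$

for $l=0,1,2$, respectively. Expanding $Q_i$, we conclude that $E_H\ell_N$ is exactly (4.8).

*Step 2: moment bounds.* We show that, for $i\le N$,

$$\|\ell_i-1\|_\nu\le C\mu,\qquad\sup_{\mathbf x}\|\Gamma_i(\mathbf x)\|_\nu\le C\mu N^{-1/2}.\tag{4.10}$$

Put $\vartheta=2C_1\mu N^{-1/2}$, where $C_1$ is specified below, and take $c$ so small that $\vartheta\le1$. Suppose that for all $j\le i$,

$$\|\ell_{j-1}\|_\nu\le2,\qquad\sup_{\mathbf x}\{\|A_{j1}(\mathbf x)\|_\nu+\|A_{j2}(\mathbf x)\|_\nu\}\le\vartheta.\tag{4.11}$$

This is true for $i=1$, and it implies $\|\Gamma_j(\mathbf x)\|_\nu\le2\vartheta$. Write

$$\ell_i-1=\sum_{j\le i}\{\ell_{j-1}+\Gamma_j(\mathbf U_j)\}(Q_j-1)+\sum_{j\le i}\Gamma_j(\mathbf U_j).\tag{4.12}$$

Both sums are martingales, and $|Q_j-1|\le Ca$. By (4.1), their norms are at most $Ca\sqrt N$ and $C\vartheta\sqrt N$. This gives the first bound in (4.10), and $\|\ell_i\|_\nu\le2$ for small $c$.

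Let $\chi$ be a nonempty product of distinct signs from $H$. The variables $E_H\{\chi\Gamma_j(\mathbf U_j)\}$ are martingale differences. They vanish unless $\chi$ is $\zeta_{\mathbf l}$ or $\xi\zeta_{\mathbf l}$ for some $\mathbf l$. In those two cases they vanish unless $\mathbf U_j$ lies in a fixed set of volume at most $2J^{-d}$. By (4.1) and Minkowski's inequality, their sum has norm at most

$$C\vartheta\{(NJ^{-d})^{1/2}+(NJ^{-d})^{1/\nu}\}.$$

Multiply (4.12) by $\chi$ and apply $E_H$. Using Jensen's inequality for the first sum, we obtain

$$\|E_H(\xi\ell_i)\|_\nu\le Ca\sqrt N,\qquad\|E_H(\chi\ell_i)\|_\nu\le Ca\sqrt N+C\vartheta(NJ^{-d})^{1/\nu}.$$

Both $F(\mathbf x)-\xi$ and $F^2(\mathbf x)-1-\lambda^2$ are combinations of a bounded number of such products, with coefficients at most $C\lambda$. Therefore

$$\|A_{i+1,1}(\mathbf x)\|_\nu+\|A_{i+1,2}(\mathbf x)\|_\nu\le C_1\{a\sqrt N/\lambda+\vartheta(NJ^{-d})^{1/\nu}\}.$$

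This defines $C_1$. It depends only on $\nu,d,\psi$, since the derivation used only (4.11) and $\vartheta\le1$. If $C_1c^{1/\nu}\le1/2$, the right side is at most $\vartheta$. The induction is complete, and (4.10) follows.

*Step 3: restoring positivity.* Let

$$\Omega_i(\mathbf x)=\{|\ell_{i-1}-1|\le\tfrac12,\ |\Gamma_i(\mathbf x)|\le N^{-1/2}\}.$$

By (4.10), its complement has probability at most $C\mu^\nu$. Put $g_i(\mathbf x)=\Gamma_i(\mathbf x)/\ell_{i-1}$ on $\Omega_i(\mathbf x)$, and $g_i(\mathbf x)=0$ elsewhere. Starting from $\pi_0=1$, define

$$\bar g_i(\mathbf x)=E_y\{\pi_{i-1}g_i(\mathbf x)\},\qquad\pi_i=\pi_{i-1}\{1+g_i(\mathbf U_i)-\bar g_i(\mathbf U_i)\}Q_i.$$

By induction, $\pi_i>0$, $E_y\pi_i=1$, and $|g_i|,|\bar g_i|\le2N^{-1/2}$. Both $g_i$ and $\bar g_i$ change sign under $\mathbf x\mapsto\mathbf x^*$. Hence $1+g_i-\bar g_i$ is a probability density in $\mathbf x$.

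For each $H$, take the law with density $\pi_N$. Its successive conditional densities are $1+g_i-\bar g_i$ and $Q_i$. The marginal density of $(\mathbf U_1,\dots,\mathbf U_N)$ is $E_y\pi_N=1$. This proves (a) and (b).

For (c), let $e_i=\|\pi_i-\ell_i\|_2$. Fix $\mathbf x$ and omit it from the notation. We have

$$\pi_{i-1}g_i-\Gamma_i=(\pi_{i-1}-\ell_{i-1})g_i-\Gamma_i1_{\Omega_i^c}.$$

By (4.10) and Hölder's inequality, the $L^2$ norm of this variable is at most $2N^{-1/2}e_{i-1}+C\mu^{\nu/4}$. By (4.9), $\bar g_i=E_y(\pi_{i-1}g_i-\Gamma_i)$, so $\|\bar g_i\|_2$ has the same bound. Furthermore,

$$|\pi_{i-1}\bar g_i|\le2N^{-1/2}|\pi_{i-1}-\ell_{i-1}|+2|\bar g_i|+|\ell_{i-1}|1_{\{|\ell_{i-1}|>2\}}.$$

Combining these bounds gives

$$\|\pi_{i-1}(g_i-\bar g_i)-\Gamma_i\|_2\le C(N^{-1/2}e_{i-1}+\mu^{\nu/4}).$$

The expression inside the norm integrates to zero in $\mathbf x$. Evaluated at $\mathbf U_i$, it is thus orthogonal to $\pi_{i-1}-\ell_{i-1}$. The average of $Q_i^2$ over $(B_i,Y_i)$ is at most $1+Ca^2$. Hence

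$$e_i^2\le(1+Ca^2)\{(1+C/N)e_{i-1}^2+C\mu^{\nu/2}\}.$$

Since $e_0=0$ and $Na^2\le1$, we get $e_N^2\le CN\mu^{\nu/2}$. Finally, $\|E_H\pi_N-E_H\ell_N\|_1\le e_N$, and (c) follows from Step 1. ∎

### 4.1. Proof of Theorem 1

Lemma 4 with $V=Z=B$ gives

$$D_n=\sum_{I_2}\eta_i^2+o_p(n).\tag{4.13}$$

By Condition 3 and the weak law for martingales, $\sum_{I_2}\{\eta_i^2-E(\eta_i^2\mid\mathcal F_i)\}=o_p(n)$. By Lemma 1, the number of covariates in the set of Condition 4 differs from its mean by $O_p(\sqrt{nL})$. Thus $D_n\ge cn$ with probability tending to one.

Put $W_i=Y_i-\alpha B_i=m(\mathbf X_i)+\varepsilon_i$. Both residuals are linear in the responses. Hence $D_n(\hat\alpha-\alpha)$ equals $\sum_{I_2}\tilde B_iW_i^\circ$ if $t\ge s$, and $\sum_{I_2}\tilde W_iB_i^\circ$ otherwise. In either case Lemma 4 applies with $a=\max(s,t)$ and $b=\min(s,t)$. Since $n\gamma\asymp n/k_2\asymp\log^5n$,

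$$D_n(\hat\alpha-\alpha)=\sum_{I_2}\eta_i\varepsilon_i+O_p\big(n^{1-\kappa(\rho+\tau)}+n^{\kappa-\tau}(\log n)^{5\tau+5/2}\big)+o_p(\sqrt n).\tag{4.14}$$

By (1.1) and Condition 3, the $\eta_i\varepsilon_i$ are martingale differences with bounded variances. Their sum is $O_p(\sqrt n)$, and the theorem follows. ∎

### 4.2. Proof of Theorem 2

Under (3.2), the remainder in (4.14) is $o_p(\sqrt n)$. The times outside $I_2$ contribute $o_p(\sqrt n)$ to $\sum\eta_i\varepsilon_i$ and $o_p(n)$ to $\sum\eta_i^2$. Together with (4.13), this proves (3.3).

Let $\sigma_*^2$ be the constant in the second assertion. We have $E(|\eta_i\varepsilon_i|^{2+\delta}\mid\mathcal F_i)\le M^2$, which implies the conditional Lindeberg condition. The martingale central limit theorem [8, Corollary 3.1] and the weak law give

$$n^{-1/2}\sum_{I_2}\eta_i\varepsilon_i\Rightarrow N(0,\sigma_*^2),\qquad n^{-1}\sum_{I_2}\eta_i^2\varepsilon_i^2\xrightarrow{p}\sigma_*^2.$$

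By (4.6), $B_i^\circ-\eta_i$ and $W_i^\circ-\varepsilon_i$ are $o_p(1)$ uniformly in $i$. Hence

$$\sum_{I_2}\{B_i^\circ(Y_i^\circ-\hat\alpha B_i^\circ)-\eta_i\varepsilon_i\}^2\le o_p(n)+2(\hat\alpha-\alpha)^2\sum_{I_2}(B_i^\circ)^4.$$

The right side is $o_p(n)$, because

$$\sum(B_i^\circ)^4\le\Big(\sum|B_i^\circ|^{2+\delta}\Big)^{4/(2+\delta)}=o_p(n^2).$$

Thus $n^{-1}D_n^2\,\mathrm{SE}^2\to\sigma_*^2$ in probability, and (4.14) completes the proof. ∎

### 4.3. Proof of Theorem 3

It suffices to find a law in $\mathcal P_n^*$ with $\alpha>2n^{-r}$, and a mixture of laws in $\mathcal P_n^*$ with $\alpha=0$, whose total variation distance tends to zero.

If $r>1/2$, take random samples from the densities $1+\alpha BY$ with $\alpha=0$ and $\alpha=3n^{-r}$. Their distance tends to zero because $n^{1-2r}\to0$. It remains to treat $r>r_0$.

*Choice of scales.* Choose $\kappa\in(\kappa_0,1)$ with $\kappa(\rho+\tau)<r$. Divide the cube into $k\asymp n^\kappa$ cells of side $h=k^{-1/d}$, and put

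$$N=\lceil2n/k\rceil,\qquad J=\lceil(N\log n)^{1/d}\rceil,\qquad\lambda=J^{-\max(s,t)}.$$

For $0<\omega\le1/(4d)$, let $\Psi$ be a smooth function with values in $[0,1]$ that is supported in $(0,1)^d$ and equals one on $[\omega,1-\omega]^d$. Choose it so that its derivatives of order $l$ are $O(\omega^{-l})$. Set

$$a_1=c(h\omega)^t,\qquad a_2=c(h\omega)^s,\qquad\alpha_n=(1+\lambda^2)a_1a_2.$$

In this subsection $\omega=1/(4d)$. Then $\Psi=1$ on at least half of the cube, and $\alpha_n\asymp n^{-\kappa(\rho+\tau)}$.

Give each cell its own sign vector $H$. If $\mathbf x$ has rescaled position $\mathbf y\in[0,1)^d$ in its cell, put

$$u(\mathbf x)=a_1\Psi(\mathbf y)F_H(\mathbf y),\qquad m(\mathbf x)=a_2\Psi(\mathbf y)F_H(\mathbf y).\tag{4.15}$$

By the choice of $\lambda$, the Hölder norms of $F_H$ of orders $s$ and $t$ are bounded. Also, $\Psi$ vanishes near the cell boundaries. Thus $u\in\mathcal H(t)$ and $m\in\mathcal H(s)$ if $c$ is small.

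Apply Lemma 5 with $f_1=a_1$, $f_2=a_2\Psi$ and $a=k^{-\rho}$. We have $NJ^{-d}\to0$ and

$$\mu\le Cn^{1+\tau-\kappa(1+\rho+\tau)}(\log n)^\tau.$$

The power of $n$ is negative because $\kappa>\kappa_0$. We may therefore fix $\nu$ so large that the bound in Lemma 5(c) is eventually below $n^{-2}$.

*The laws with $\alpha=0$.* Fix all the signs. For each cell, independently, generate a list of $N$ triples according to Lemma 5. Extend each list by independent triples with uniform $\mathbf U$ and the response law in (b).

At each time, choose a cell uniformly and independently, and take the next unused triple $(\mathbf U,B,Y)$ from its list. Record the point $\mathbf X_i$ with rescaled position $\mathbf U$ in that cell, together with

$$B_i=\Psi(\mathbf U)B,\qquad Y_i=Y.\tag{4.16}$$

By (a), the $\mathbf X_i$ are independent and uniform. Their conditional densities differ from one by at most $4N^{-1/2}\le1/\log n$. By (b), model (1.1) holds with $\alpha=0$ and the functions (4.15). The errors are bounded by two, and $E(\eta_i^2\mid\mathcal F_i)\ge3/4$ where $\Psi=1$. The conditional statements hold first given the triples already used, and then given the recorded data by averaging. Each of these laws therefore belongs to $\mathcal P_n^*$.

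*The mixture.* Average over independent uniform signs. By (c), the first $N$ entries of all the lists are jointly within $kn^{-2}$ of independent triples with density $1+\alpha_n\Psi(\mathbf U)BY$. The probability that some cell is chosen more than $N$ times is at most $ke^{-n/(3k)}$, which tends to zero.

The mixture is thus within $o(1)$ of the law of a random sample. By (4.16), this random sample satisfies

$$E(B_i\mid\mathbf X_i)=0,\qquad E(Y_i\mid\mathbf X_i,B_i)=\alpha_nB_i,\qquad\operatorname{var}(B_i\mid\mathbf X_i)=\Psi^2(\mathbf U).$$

Its law belongs to $\mathcal P_n^*$, with $u=m=0$ and $\alpha=\alpha_n>2n^{-r}$. ∎

### 4.4. Proof of Theorem 4

Since $r_0<1/2$, we can choose $\kappa\in(\kappa_0,1)$ such that $c_1=1/2-\kappa(\rho+\tau)>0$. Choose $c_2$ with

$$\frac{2c_1}{1+2(s+t)}<c_2<\frac{c_1}{s+t}.$$

Repeat the construction of subsection 4.3 with $\omega=n^{-c_2}$, $f_1=a_1\Psi$ and $f_2=a_2\Psi$. Record $B_i=B$ and $Y_i=Y$ in place of (4.16). The regression functions are still given by (4.15), and the bound on $\mu$ is unchanged. The responses are now signs, and their conditional variances tend to one uniformly. Thus all the laws with $\alpha=0$ belong to the restricted class.

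Their mixture is within $o(1)$ of a random sample with density $1+\alpha_n\Psi^2(\mathbf U)BY$. Compare this with a random sample with density $1+\alpha_nBY$. The latter belongs to the restricted class, with $u=m=0$ and $\alpha=\alpha_n$.

The two densities differ only for covariates in a set of volume at most $2d\omega$. The Kullback–Leibler divergence between the two samples is therefore at most

$$Cn\alpha_n^2\omega\le Cn^{2c_1-c_2\{1+2(s+t)\}}\longrightarrow0.$$

On the other hand, $\alpha_n\asymp n^{-1/2+c_3}$ with $c_3=c_1-c_2(s+t)>0$. Hence (3.4) holds over the restricted class for every $r>1/2-c_3$. ∎
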